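\documentclass[10pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\bfz}{{\boldsymbol z}}
\newcommand{\bfu}{{\boldsymbol u}}
\newcommand{\bfv}{{\boldsymbol v}}
\newcommand{\bfp}{{\boldsymbol p}}
\newcommand{\bfs}{{\boldsymbol s}}
\newcommand{\bft}{{\boldsymbol t}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Del}[1]{#1\textrm{-}\mathsf{Del}}
\newcommand{\Ins}[1]{#1\textrm{-}\mathsf{Ins}}
\newcommand{\Hin}[1]{\mathsf{H}^{\mathsf{In}}_{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\begin{document}

\title{\textbf{A Short Proof That Constant Words Minimize the Input Entropy of the $k$-Deletion Channel under Uniform Transmission}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

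\begin{abstract}
The input entropy of a received word measures the uncertainty that it leaves about the transmitted word, which is assumed here to be uniformly distributed. Singhvi, Sabary, Bar-Lev and Yaakobi found the words of extremal input entropy for a single deletion or insertion. They also proved, following Atashpendar et al., that the constant words are the only minimizers for the binary $2$-deletion channel. The known proofs of the latter result classify supersequences by their runs and then estimate the resulting sums. We replace both steps by a short compression argument, which works for any number $k\ge1$ of deletions and any alphabet size $q\ge2$. In particular, this proves the entropy minimization conjecture of Atashpendar et al.\ at all lengths. The only inequality used is the comparison of a convex function with a secant line. The same inequality gives the extremal results for a single deletion or insertion, with or without a prescribed number of runs, together with their equality cases.
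\end{abstract}

\section{Introduction}

Deletions and insertions arise in DNA storage and in communication with imperfect synchronization. A basic feature of these errors is that two received words of the same length may carry different amounts of information about the transmitted word. This is quantified by the \emph{input entropy} of a received word $\bfy$, that is, the entropy of the transmitted word conditioned on $\bfy$. We consider the \emph{$k$-deletion} and \emph{$k$-insertion} channels, which make exactly $k$ errors at uniformly random positions. The transmitted word is uniformly distributed throughout.

Motivated by information leakage in key distribution, Atashpendar, Roscoe and Ryan~\cite{ARR15} conjectured that the input entropy of the binary $k$-deletion channel is smallest for the constant words and largest for the alternating words. The minimization conjecture was proved for $k=1,2$ in~\cite{ABC18}, and for a fixed received length and all sufficiently large $k$ in~\cite{AMRR18}. The maximum for a single binary deletion is treated in~\cite[Th.~5.2.2]{A20}. The main result of Singhvi, Sabary, Bar-Lev and Yaakobi~\cite{SSBY22}, see also the journal version~\cite{SSBY25}, has two parts.
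\begin{enumerate}
\item For a single deletion or insertion, and among the $q$-ary words with a given length and number of runs, the minimizers are the skewed words and the maximizers are the balanced words. If the number of runs is free, the minimizers are the constant words and the maximizers are the words whose runs all have length one.
\item For two deletions over the binary alphabet, the minimizers are the constant words.
\end{enumerate}
Recently, Ma and Zhang~\cite{MZ26} found the binary maximizers for two deletions and for two insertions. To the best of our knowledge, the minimization conjecture for general $k$, which is listed as an open problem in~\cite{ABC18}, had not been settled.

This paper gives a self-contained proof of both parts. Our main contribution concerns the second part, whose earlier proofs are by far the longer ones. The idea is to avoid computing the posterior distribution of a general word. Each way of placing $\bfy$ inside the transmitted word is a pattern with $k$ free positions, and the posterior probability of a word is proportional to the number of patterns it matches. We overwrite the fixed symbols of all the patterns by zeros, one position at a time. No step increases the entropy, and the process ends with the patterns of the all-zero word. The argument does not depend on $k\ge1$ or on $q\ge2$, so it also proves the minimization conjecture. We do not address the maximum for $k\ge2$.

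Section~\ref{sec:pre} fixes the notation, states the problem, and compares our method with earlier ones. Section~\ref{sec:charact} expresses the input entropy through embedding numbers. The extremal results are proved in Section~\ref{sec:extremum}: the first part above is Theorem~\ref{th:single}, and the second is the case $k=q=2$ of Theorem~\ref{th:min}.

\section{Preliminaries and Problem Statement}\label{sec:pre}

Fix $q\ge2$, and write $\Sigma_q\triangleq\{0,\ldots,q-1\}$ and $[n]\triangleq\{1,\ldots,n\}$. The transmitted word has length $n$ and the received word has length $m\ge1$. Logarithms are binary. The function $F(t)\triangleq t\log t$, with $F(0)\triangleq0$, is strictly convex on $[0,\infty)$.

A \emph{run} is a maximal block of equal consecutive symbols, and the \emph{run length profile} of a word is the list $(r_1,\ldots,r_R)$ of the lengths of its runs. The words of length $m$ with $R$ runs form the set $\Sigma^m_{q,R}$. A word is \emph{constant} if it has one run, \emph{skewed} if at most one of its runs is longer than one, and \emph{balanced} if any two of its run lengths differ by at most one.

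The \emph{embedding number} $\omega_{\bfy}(\bfx)$ counts the sets of positions of $\bfx$ that, read from left to right, spell $\bfy$. The channel $\Del{k}$ removes a uniformly random set of $k$ positions. Thus $m=n-k$, and $\bfx$ is received as $\bfy$ with probability $\omega_{\bfy}(\bfx)/\binom nk$. The channel $\Ins{k}$ fills a uniformly random set of $k$ out of $m=n+k$ positions with independent uniform symbols and writes $\bfx$ in the other positions. Thus $\bfx$ is received as $\bfy$ with probability $\omega_{\bfx}(\bfy)/\big(\binom{n+k}{k}q^k\big)$. For either channel $\mathcal S$, with input $X$ uniform on $\Sigma_q^n$ and output $Y$, the input entropy is
$$\Hin{\mathcal S}(\bfy)\triangleq H(X\mid Y=\bfy).$$

\begin{problem}
Determine the following values and all the words that attain them.
\begin{enumerate}
\item The minimum and the maximum of $\Hin{\Del1}$ and of $\Hin{\Ins1}$, both over $\Sigma^m_{q,R}$ and over $\Sigma_q^m$.
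\item The minimum $\mathsf{min}^{\mathsf{In}}_{\Del k}(n)$ of $\Hin{\Del k}$ over $\Sigma_q^{n-k}$, for $1\le k<n$.
\end{enumerate}
\end{problem}

In~\cite{SSBY22}, the first item is solved by moving symbols between runs and then optimizing over $R$. Our solution rests on the same convexity, but reads all four extrema directly from one inequality. For the second item with $k=q=2$, Atashpendar et al.~\cite{ABC18} list the supersequences of $\bfy$ according to which runs are extended or split, and verify by differentiation that an operation on the runs lowers the entropy. Singhvi et al.~\cite{SSBY22} correct one of the embedding numbers in that list and argue by induction on $m$, with several cases and an appendix of estimates. Their journal version~\cite{SSBY25} refines the list using alternating segments, and~\cite{MZ26} rederives the resulting formula by a recurrence. We need no such list.

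The tools we use have a long history. Embedding numbers are written as sums of indicators over sets of positions in~\cite{FSV06}. The variance comparison in~\cite{AMRR18} exploits the fact that overlapping occurrences of a constant word never conflict, which is also the reason behind our proof. Compression of one coordinate at a time is a standard method of extremal set theory, and Courtade and Kumar~\cite{CK14} applied it to an entropy problem for Boolean functions. Lemma~\ref{lm:compress} below is an analogue, for convex functions of the covering multiplicity, of Rogers' theorem that a union of congruence classes with given moduli has least density when all the residues are zero; see~\cite[pp.~242--244]{HR66} and~\cite{K26}. None of these results is invoked in the proofs.

The one inequality we need is a classical special case of the majorization inequality~\cite{MOA11}.

\begin{lemma}\label{lm:secant}
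Let $\varphi$ be strictly convex on $[0,\infty)$ and let $0\le a\le b$. Suppose that $\bft\in[0,\infty)^L$ and $\bfs\in\{a,b\}^L$ have the same sum.
\begin{enumerate}
\item[(i)] If every $t_i$ lies in $[a,b]$, then $\sum_i\varphi(t_i)\le\sum_i\varphi(s_i)$.
\item[(ii)] If $a<b$ and no $t_i$ lies in $(a,b)$, then $\sum_i\varphi(t_i)\ge\sum_i\varphi(s_i)$.
\end{enumerate}
In both cases, equality holds if and only if $\bft$ is a permutation of $\bfs$.
\end{lemma}
\begin{proof}
The case $a=b$ of (i) is trivial, so let $a<b$. Subtracting an affine function from $\varphi$ changes the two sums equally, so we may assume that $\varphi(a)=\varphi(b)=0$. Then $\varphi$ is negative on $(a,b)$ and positive outside $[a,b]$, which gives both inequalities. Equality means that $\bft\in\{a,b\}^L$, and such a vector is determined up to order by its sum.
\end{proof}

\section{Characterization of the Input Entropy}\label{sec:charact}

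The formulas of this section appear in~\cite{SSBY22}. Their proofs are included to keep the paper self-contained.

\begin{lemma}\label{lm:entropy}
Let $1\le k<n$ and $N=\binom nk q^k$. Every $\bfy\in\Sigma_q^{n-k}$ satisfies
$$\Hin{\Del k}(\bfy)=\log N-\frac1N\sum_{\bfx\in\Sigma_q^n}F\big(\omega_{\bfy}(\bfx)\big).$$
For $\Ins k$ and $\bfy\in\Sigma_q^{n+k}$, with any $k\ge1$, the same formula holds with $N=\binom{n+k}{k}$ and with $\omega_{\bfx}(\bfy)$ in place of $\omega_{\bfy}(\bfx)$.
\end{lemma}
\begin{proof}
By Bayes' rule, the posterior probability of $\bfx$ for $\Del k$ is proportional to $\omega_{\bfy}(\bfx)$. Choosing the $k$ deleted positions and their symbols shows that $\sum_{\bfx}\omega_{\bfy}(\bfx)=N$. The posterior is therefore $\omega_{\bfy}(\bfx)/N$, and its entropy is as stated. For $\Ins k$, the posterior is proportional to $\omega_{\bfx}(\bfy)$, and these numbers sum to $\binom{n+k}{k}$.
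\end{proof}

\begin{corollary}\label{cor:single}
Put $N=nq$ and $\varphi(r)=F(r+1)$ for $\mathcal S=\Del1$, and put $N=n+1$ and $\varphi(r)=F(r)$ for $\mathcal S=\Ins1$. If the received word $\bfy$ has run length profile $(r_1,\ldots,r_R)$, then
$$\Hin{\mathcal S}(\bfy)=\log N-\frac1N\sum_{i=1}^R\varphi(r_i).$$
\end{corollary}
\begin{proof}
For $i<j$, deleting position $i$ or position $j$ of a word $\bfz$ gives the same result exactly when $z_i=z_{i+1}=\cdots=z_j$. Hence, a word obtained from $\bfz$ by one deletion has embedding number equal to the length of the run of $\bfz$ that was shortened. For $\Ins1$, the nonzero embedding numbers are thus $r_1,\ldots,r_R$. For $\Del1$, we have $\omega_{\bfy}(\bfx)\ge2$ exactly when $\bfx$ is obtained by lengthening a run of $\bfy$. These $R$ distinct words have embedding numbers $r_1+1,\ldots,r_R+1$, and every other word contributes $F(0)=F(1)=0$ to the sum in Lemma~\ref{lm:entropy}.
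\end{proof}

\section{Extremum Values of the Input Entropy}\label{sec:extremum}

We begin with a single error and then turn to $k$ deletions. The two subsections are independent of each other.

\subsection{The Single-Deletion and Single-Insertion Channels}

\begin{theorem}\label{th:single}
Let $\mathcal S$ be $\Del1$ or $\Ins1$, with $N$ and $\varphi$ as in Corollary~\ref{cor:single}. Let $R\in[m]$ and write $m=dR+r$ with $0\le r<R$. Under uniform transmission, $\Hin{\mathcal S}$ has the following extrema.
\begin{enumerate}
\item Its maximum over $\Sigma^m_{q,R}$ is $\log N-\frac1N\big(r\varphi(d+1)+(R-r)\varphi(d)\big)$, attained exactly by the balanced words.
\item Its minimum over $\Sigma^m_{q,R}$ is $\log N-\frac1N\big(\varphi(m-R+1)+(R-1)\varphi(1)\big)$, attained exactly by the skewed words.
\item Its maximum over $\Sigma_q^m$ is $\log N-\frac mN\varphi(1)$, attained exactly by the words with $m$ runs.
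\item Its minimum over $\Sigma_q^m$ is $\log N-\frac1N\varphi(m)$, attained exactly by the constant words.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\bft$ be the run length profile of the received word, and apply Lemma~\ref{lm:secant} to the sum in Corollary~\ref{cor:single}. For 1), no entry of $\bft$ lies in $(d,d+1)$, and $\bfs$ is a balanced profile. For 2), all entries lie in $[1,m-R+1]$, and $\bfs$ is a skewed profile. For the other two claims, pad $\bft$ with zeros to length $m$, which is harmless since $\varphi(0)=0$. For 3), no entry lies in $(0,1)$, and $\bfs=(1,\ldots,1)$. For 4), all entries lie in $[0,m]$, and $\bfs=(m,0,\ldots,0)$.
\end{proof}

Explicitly, the input entropy ranges from $\log(nq)-\frac{\log n}{q}$ to $\log(nq)-\frac{2(n-1)}{nq}$ for $\Del1$, and from $0$ to $\log(n+1)$ for $\Ins1$. When $q=2$, the maximizers are the two alternating words.

\subsection{The $k$-Deletion Channel: Minimum Input Entropy}

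A \emph{pattern} is a word $\bfp$ of length $n$ over $\Sigma_q\cup\{*\}$. A word $\bfx\in\Sigma_q^n$ \emph{matches} $\bfp$ if $p_j\in\{x_j,*\}$ at every position $j$. Two patterns \emph{conflict} at a position if they hold two different symbols of $\Sigma_q$ there. For a finite list $\cP$ of patterns, with repetitions allowed, let $w_{\cP}(\bfx)$ be the number of its patterns that $\bfx$ matches, and set
$$\W(\cP)\triangleq\sum_{\bfx\in\Sigma_q^n}F\big(w_{\cP}(\bfx)\big).$$
The \emph{compression} $C_i\cP$ is obtained from $\cP$ by changing the $i$-th entry of every pattern to $0$, unless that entry is a star.

\begin{lemma}\label{lm:compress}
For every list $\cP$ and every $i\in[n]$, we have $\W(\cP)\le\W(C_i\cP)$. The inequality is strict if two patterns of $\cP$ conflict at position $i$ and nowhere else.
\end{lemma}
\begin{proof}
Fix the symbols $x_j$ for $j\ne i$, and consider the patterns of $\cP$ that are matched at all these positions. Suppose that at position $i$, $A$ of them hold a star and $B_c$ of them hold the symbol $c\in\Sigma_q$. Let $B=\sum_cB_c$. As $x_i$ ranges over $\Sigma_q$, the values of $w_{\cP}(\bfx)$ and of $w_{C_i\cP}(\bfx)$ are, respectively,
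$$(A+B_0,\;A+B_1,\;\ldots,\;A+B_{q-1})\qquad\text{and}\qquad(A+B,\;A,\;\ldots,\;A).$$
Lemma~\ref{lm:secant}(i), on the interval $[A,A+B]$, gives
$$\sum_{c\in\Sigma_q}F(A+B_c)\le F(A+B)+(q-1)F(A),$$
with strict inequality if two of the $B_c$ are positive. Summing over all choices of $(x_j)_{j\ne i}$ proves the first claim. If two patterns conflict at $i$ only, then some choice of $(x_j)_{j\ne i}$ matches both of them outside position $i$. For this choice two of the $B_c$ are positive.
\end{proof}

\begin{theorem}\label{th:min}
Let $q\ge2$, $1\le k<n$ and $m=n-k$. Under uniform transmission, $\Hin{\Del k}$ is minimized over $\Sigma_q^m$ exactly by the constant words, and
$$\mathsf{min}^{\mathsf{In}}_{\Del k}(n)=\log\left(\binom nkq^k\right)-\sum_{j=0}^k\binom kj\frac{(q-1)^{k-j}}{q^k}\log\binom{m+j}{m}.$$
\end{theorem}
\begin{proof}
For $\bfy\in\Sigma_q^m$, let $\cP_{\bfy}$ consist of the $\binom nk$ patterns obtained by inserting $k$ stars into $\bfy$. Then $w_{\cP_{\bfy}}(\bfx)=\omega_{\bfy}(\bfx)$, so by Lemma~\ref{lm:entropy} we have to maximize $\W(\cP_{\bfy})$.

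Applying all of $C_1,\ldots,C_n$, in any order, turns $\cP_{\bfy}$ into $\cP_{0^m}$. By Lemma~\ref{lm:compress}, $\W(\cP_{\bfy})\le\W(\cP_{0^m})$. If $\bfy$ is not constant, write $\bfy=\bfu\,\alpha\,\beta\,\bfv$ with symbols $\alpha\ne\beta$. The two patterns
$$\begin{array}{cccccc}
\bfu & * & \alpha & \beta & \bfv & *^{k-1}\\
\bfu & \alpha & \beta & * & \bfv & *^{k-1}
\end{array}$$
of $\cP_{\bfy}$ conflict at position $|\bfu|+2$ and nowhere else. Compressing this position first gives $\W(\cP_{\bfy})<\W(\cP_{0^m})$. All constant words have the same entropy by symmetry, so they are exactly the minimizers.

It remains to evaluate the entropy of $0^m$. For $0\le j\le k$, there are $\binom{n}{m+j}(q-1)^{k-j}$ words with exactly $m+j$ zeros, and each has embedding number $\binom{m+j}{m}$. Words with fewer zeros have embedding number zero. The formula follows from Lemma~\ref{lm:entropy} and the identity $\binom{n}{m+j}\binom{m+j}{m}=\binom nk\binom kj$.
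\end{proof}

Taking $k=q=2$ gives the double-deletion result.

\begin{corollary}\label{cor:double}
For $q=2$, $n\ge3$ and uniform transmission, the only minimizers of $\Hin{\Del2}$ are $0^{n-2}$ and $1^{n-2}$, and
$$\mathsf{min}^{\mathsf{In}}_{\Del2}(n)=2+\frac34\log\binom n2-\frac12\log(n-1).$$
\end{corollary}

This is~\cite[Lemma~8]{SSBY22}, where the printed coefficient $\binom m2$ should read $\binom{m+2}{2}=\binom n2$.

Finally, the comparison above used nothing about $F$ except strict convexity, so it applies to other entropies as well.

\begin{corollary}
Under the assumptions of Theorem~\ref{th:min}, and for every order $\lambda\in(0,\infty)\setminus\{1\}$, the R\'enyi entropy of the posterior distribution of $\Del k$ is minimized exactly by the constant words.
\end{corollary}
\begin{proof}
This entropy is $\frac1{1-\lambda}\log\sum_{\bfx}\big(\omega_{\bfy}(\bfx)/N\big)^\lambda$, where $N=\binom nkq^k$. In the definition of $\W$, replace $F(t)$ by $t^\lambda$ if $\lambda>1$ and by $-t^\lambda$ if $\lambda<1$. Both functions are strictly convex, so the proof of Theorem~\ref{th:min} shows that exactly the constant words maximize $\W(\cP_{\bfy})$. In both cases the entropy is a strictly decreasing function of $\W(\cP_{\bfy})$.
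\end{proof}

\end{document}
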